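\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{ASSUMPTION}
\newtheorem{lemma}{LEMMA}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{remark}{REMARK}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\T}{\top}

\title{A Short Proof and a Correction of the Precision Guarantees\\ for Contextual Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Zhao, Gao and Dong proposed stopping rules for contextual learning with unknown Gaussian variances. They stated precision guarantees for all sampling rules, in an unstructured and in a linear setting. We give one short, self-contained proof for both settings and both precision criteria. It uses a radial integral, a chord inequality and Ville's inequality. It yields the original boundaries when the design does not depend on the outcomes. After a logarithmic correction of the error level, it covers every sampling rule in the unstructured setting. The original statement cannot be proved in full: its proof has a gap under adaptive sampling, and we show that its linear half is false. For the unstructured half, a separate argument recovers the uncorrected statement under every sampling rule when the error level is sufficiently small. We do not settle that statement at the remaining levels.

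\emph{Key words:} contextual learning, stopping rules, unknown variances, adaptive sampling
\end{abstract}

\section{Introduction}

A contextual learning procedure observes noisy outcomes in order to choose an action for each context, and it must decide when it has seen enough. \citet{Ding} make this decision by comparing pairwise generalized likelihood ratio (GLR) statistics with explicit boundaries. Their main result says that the selected policy then meets a prescribed precision, whatever the sampling rule. It appears as their Theorem~1 for unstructured means and as their Theorem~2 for linear means.

What can be proved depends on how the data are collected. Three cases must be distinguished.

\textit{(a) Outcome-independent designs.} The sampled contexts and actions do not depend on the outcomes. Examples are equal allocation and random arrivals with randomized assignment.

\textit{(b) Adaptive allocation.} The outcomes decide which data stream is sampled next, but the regressors within each stream are fixed. In the unstructured setting every sampling rule is of this kind.

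\textit{(c) Adaptive regressors.} In the linear setting, the outcomes may also decide at which contexts an action is observed.

The original proof multiplies two scale-invariant martingales. This is legitimate in case (a). In case (b) the product need not be a supermartingale (Appendix~\ref{app-gap}). Our contributions are as follows.

First, we prove both theorems in case (a), with their exact boundaries, by a single argument (Appendices~\ref{app-l1}--\ref{app-thm}). The original proof imports one martingale and derives another through five auxiliary lemmas, integrating in turn over the nuisance coefficients, the scale and the effect size. One radial integral replaces all of this. A one-line chord inequality replaces two second-derivative and endpoint arguments, and one event handles both precision criteria. The only probabilistic inequality we quote is Ville's.

Second, a few more lines cover case (b), provided that each pairwise error level is reduced by a logarithmic factor. In the unstructured setting we also show, by a longer argument, that the reduction is unnecessary at small error levels.

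Third, we show that the linear theorem is false in case (c). Both rules can select a bad policy with probability arbitrarily close to one.

We therefore fall short of the printed statement in two ways. Case (c) is impossible. In case (b), we do not prove the uncorrected boundary valid, except in the unstructured setting at small error levels. We know of no valid proof of the rest.

\section{Literature Review}

Our arguments draw on three lines of work.

\paragraph{Invariant martingales.}
Mixture martingales go back to \citet{Robbins} and, for unknown variance, to \citet{Lai}. The martingale in Lemma~\ref{lem-mart} is not new. It is that of \citet{Wang} for a mean and of \citet{Lindon} for a regression coefficient. The latter identify it as the likelihood ratio of an invariant statistic. The normalized residual vector serves as such a statistic in \citet{Perez} and \citet{Grunwald}. We evaluate its likelihood ratio directly as an angular Gaussian density \citep{Tyler}.

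\paragraph{Combining data streams.}
\citet{Kaufmann} calibrate GLR rules with products of martingales, and \citet{Jourdan} treat unknown variances by other means. The product of two invariant martingales, the use of concavity to bound it and the error budgets below are due to \citet{Ding}. That such martingales fail in the full data filtration is known \citep{Perez,Choe}. Our repair applies the combination rule of \citet{Fisher} to running maxima. The independence of these maxima across bandit arms is used by \citet{Jamieson} and \citet{Xu}; see also \citet{Tavyrikov}.

\paragraph{Regression with adaptive covariates.}
Under adaptive design, the least-squares error in one direction can grow with the dimension \citep{Lattimore,Lin}. Our counterexample adds up small optional-stopping biases over many coordinates, an idea found in the exercises of \citet[Chapter~20]{LS}.

Section~\ref{sec-form} fixes the model. Sections~\ref{sec-unstr} and~\ref{sec-lin} state the results for the two settings, and Section~\ref{sec-concl} concludes. The proofs are in Appendix~\ref{app-proofs}.

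\section{Problem Formulation}\label{sec-form}

There are $m$ contexts $\x$, with known probabilities $p(\x)>0$ and finite action sets $\mathcal A(\x)$. Action $a$ has mean $y(\x,a)$ under context $\x$, and $\pi^*(\x)$ is a fixed maximizer. At stage $t$, a pair $(\X_t,A_t)$ is chosen and an outcome $Y_t$ is observed. The following assumption is always in force.

\begin{assumption}\label{ass-gauss}
Given the past and $(\X_t,A_t)$, the noise $\xi_t=(Y_t-y(\X_t,A_t))/\sigma(\X_t,A_t)$ is standard normal. The standard deviations $\sigma(\x,a)>0$ are unknown.
\end{assumption}

Let $\hat\pi_t(\x)$ maximize the estimate $\hat y_t(\x,a)$, and let $\ell_t(\x)=y(\x,\pi^*(\x))-y(\x,\hat\pi_t(\x))$ be its loss. For a stopping time $\tau$ and a tolerance $\delta\ge0$, the two precision measures are
\[
\mathcal P_\one=1-\sum_\x p(\x)\,\PP\big(\tau<\infty,\ \ell_\tau(\x)>\delta\big),
\qquad
\mathcal P_\two=1-\PP\Big(\tau<\infty,\ \sum_\x p(\x)\ell_\tau(\x)>\delta\Big).
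\]
These are the measures of \citet{Ding}, with the convention that a run which never stops makes no error.

To treat both settings at once, call a \emph{stream} a sequence of observations $f_s^\T\beta+\sigma\xi_s$, with regressors $f_s\in\mathbb R^d$, together with a target $y=f^\T\beta$, where $f\ne0$. Suppose that $n>d$ observations have been made and that $D=\sum_{s\le n}f_sf_s^\T$ is invertible. Let $\hat y$ be the least-squares estimate of $y$, and let $S^2$ be the residual sum of squares divided by $n-d$. Put
\[
\nu=n-d+1,\qquad \lambda=\frac1{f^\T D^{-1}f},\qquad z=\frac{\lambda(\hat y-y)^2}{(\nu-1)S^2}.
\]
Each pair $(\x,a)$ will have a stream with target $y(\x,a)$, and different actions will use disjoint observations. Cases (a) and (b) of the introduction are the following assumptions, used only where stated.

\begin{assumption}\label{ass-indep}
The sequence $(\X_t,A_t)_{t\ge1}$ is independent of $(\xi_t)_{t\ge1}$.
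\end{assumption}

\begin{assumption}\label{ass-fixed}
The regressors $f_1,f_2,\dots$ of each stream are fixed in advance. The order in which the streams are sampled may depend on the past in any way.
\end{assumption}

\section{Stopping Rules under the Unstructured Setting}\label{sec-unstr}

Here the stream of $(\x,a)$ consists of the outcomes at that pair, with $d=1$ and $f_s=f=1$. Thus $\hat y$ and $S^2$ are the sample mean and variance, and $\nu=\lambda=n$. Assumption~\ref{ass-fixed} holds automatically. We write the rules in stream notation so that they apply in Section~\ref{sec-lin} as well.

\subsection{Measures $\mathcal P_\one$ and $\mathcal P_\two$}

Index the streams of $(\x,a)$ and $(\x,a')$ by $1$ and $2$. Given a boundary $\varphi$, put
\[
R_{a,a'}=\sqrt{2\varphi\,\big(S_1^2/\lambda_1+S_2^2/\lambda_2\big)},\qquad
\hat\Delta_{a,a'}=\hat y_1-\hat y_2,\qquad
r_t(\x)=\max_{a\ne\hat\pi_t(\x)}\big[R_{\hat\pi_t(\x),a}-\hat\Delta_{\hat\pi_t(\x),a}\big]_+ .
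\]
An empty maximum is zero, and no stop occurs while a required quantity is undefined. The rules of \citet{Ding} are
\begin{align*}
\tau^\one&=\inf\big\{t:\ R_{\hat\pi_t(\x),a}<\hat\Delta_{\hat\pi_t(\x),a}+\delta\ \text{ for all $\x$ and all $a\ne\hat\pi_t(\x)$}\big\},\\
\tau^\two&=\inf\Big\{t:\ \sum_\x p(\x)\,r_t(\x)\le\delta\Big\}.
\end{align*}
The inequality in $\tau^\one$ is the square root of their condition that the GLR statistic exceed $\varphi$. Their error budgets for one comparison are
\[
\alpha^\one(\x)=\frac{\alpha}{(|\mathcal A(\x)|-1)\,m\,p(\x)},\qquad
\alpha^\two(\x)=\frac{\alpha}{(|\mathcal A(\x)|-1)\,m}.
\]
We take these to lie in $(0,1)$, where the boundaries are defined. A comparison with a larger budget would need no error bound.

\subsection{Calibration of GLR Boundaries}

Fix a level $\ab\in(0,1)$ for the comparison. With $\lambda/0=\infty$, define
\begin{equation}\label{eq-kappa}
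K=\frac{\sqrt{(1+\lambda_1)(1+\lambda_2)}}{\ab},\qquad
\kappa_i=\frac{\lambda_i}{\big[(1+\lambda_i)K^{-2/\nu_i}-1\big]_+}-1\in(0,\infty].
\end{equation}
The boundary in Theorem~1 of \citet{Ding} is
\begin{equation}\label{eq-phi}
\varphi=\tfrac12\max\{\nu_1\kappa_1,\ \nu_2\kappa_2\}.
\end{equation}

\begin{remark}
They truncate the denominator in \eqref{eq-kappa} at an arbitrarily small $\epsilon>0$, which we read as $\epsilon\downarrow0$. A fixed $\epsilon$ cannot work for all $\alpha$. With two samples per action it gives $\varphi\le2/\epsilon$, so the chance of a wrong stop would not vanish as $\alpha\to0$.
\end{remark}

The proof rests on the function and the statistic
\[
H_\lambda(z)=(1+\lambda)\Big(1-\frac{\lambda}{1+\lambda+z}\Big),\qquad
G=\frac{H_\lambda(z)^{\nu/2}}{\sqrt{1+\lambda}}.
\]
On $[0,\infty)$ the function $H_\lambda$ is increasing and concave, and $H_\lambda(0)=1$. The next two lemmas hold for every $d$.

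\begin{lemma}\label{lem-mart}
Consider a stream with fixed regressors and independent standard normal noises. From the first $n$ at which it is defined, $G_n$ is a martingale of mean one in a filtration generated by functions of these noises.
\end{lemma}

Say that a comparison \emph{fails} at a stage if $|(\hat y_1-y_1)-(\hat y_2-y_2)|>R_{a,a'}$.

\begin{lemma}\label{lem-chord}
Suppose that $2\varphi\ge(\nu_i-1)\kappa_i$ for $i=1,2$. Whenever the comparison fails, the statistics of its two streams satisfy $G^{(1)}G^{(2)}\ge1/\ab$.
\end{lemma}

\begin{theorem}\label{thm-unstr}
In the unstructured setting, let $j\in\{\one,\two\}$ and use the boundary \eqref{eq-phi}. Then $\tau^j$ satisfies $\mathcal P_j\ge1-\alpha$ in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{ass-indep} holds and $\ab=\alpha^j(\x)$;
\item[(ii)] the sampling rule is arbitrary and $\ab\,(1+\log(1/\ab))=\alpha^j(\x)$.
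\end{enumerate}
\end{theorem}

The correction in (ii) is moderate. Take ten equally likely contexts, ten actions, $\alpha=0.05$ and $100$ samples per pair. Then it raises $\varphi$ from about $13.9$ to about $17.0$. At small levels it can be dropped.

\begin{proposition}\label{prop-small}
There is an absolute constant $\alpha_0\in(0,1)$ with the following property. In the unstructured setting, use the boundary \eqref{eq-phi} with $\ab=\alpha^j(\x)$ and any sampling rule. Then $\mathcal P_j\ge1-\alpha$ if all budgets $\alpha^j(\x)$ are at most $\alpha_0$, and $\mathcal P_j\ge1-\alpha/\alpha_0$ in general.
\end{proposition}

The theorems do not depend on this proposition. Its proof is longer than theirs and gives a value of $\alpha_0$ too small for practical use.

\section{Stopping Rules under the Structured Linear Setting}\label{sec-lin}

Now $y(\x,a)=\mathbf f(\x)^\T\beta(a)$ with known nonzero features $\mathbf f(\x)\in\mathbb R^d$, and $\sigma$ depends only on $a$. The stream of $(\x,a)$ consists of all outcomes of action $a$, with $f=\mathbf f(\x)$.

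\subsection{Calibration of GLR Boundaries}

The rules and budgets are unchanged. The boundary in Theorem~2 of \citet{Ding} is
\begin{equation}\label{eq-phiL}
\varphi=\tfrac12\max\{(\nu_1-1)\kappa_1,\ (\nu_2-1)\kappa_2\}.
\end{equation}

\begin{theorem}\label{thm-lin}
In the linear setting, let $j\in\{\one,\two\}$ and use the boundary \eqref{eq-phiL}. Then $\tau^j$ satisfies $\mathcal P_j\ge1-\alpha$ in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{ass-indep} holds and $\ab=\alpha^j(\x)$;
\item[(ii)] Assumption~\ref{ass-fixed} holds and $\ab\,(1+\log(1/\ab))=\alpha^j(\x)$.
\end{enumerate}
\end{theorem}

\subsection{Adaptive Regressors}

Some restriction on the design is necessary.

\begin{proposition}\label{prop-false}
Fix $\alpha\in(0,1/2)$ and $\delta\in[0,0.05)$, and use the boundary \eqref{eq-phiL} with $\ab=\alpha^j(\x)$. For each even $d$ there are a linear instance with two actions and a sampling rule satisfying Assumption~\ref{ass-gauss} such that, as $d\to\infty$,
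\[
\limsup\mathcal P_\one\le\tfrac12\quad\text{for }\tau^\one,\qquad\qquad \mathcal P_\two\to0\quad\text{for }\tau^\two .
\]
\end{proposition}

In these instances the noises are independent standard normals and the order of the contexts is predetermined. Only the actions are chosen adaptively. All hypotheses of Theorem~2 of \citet{Ding} hold, so that theorem is false as stated.

\section{Conclusions}\label{sec-concl}

For outcome-independent designs, both precision guarantees follow from the likelihood ratio of a direction and one chord inequality. A logarithmic correction extends them to adaptive allocation, while adaptive regressors require a different boundary. It remains open whether Proposition~\ref{prop-small} gives the nominal level for all budgets in $(0,1)$, and whether the correction in Theorem~\ref{thm-lin}(ii) is needed.

\newpage
\appendix
{\noindent\LARGE\textbf{Appendix}}

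\section{Discussion on the Product Martingale}\label{app-gap}

The proof of Lemma~1 in \citet{Ding} asserts that $G^{(1)}G^{(2)}$ is a martingale in the filtration of all the data. This is not so. For a sample mean, their process starts with $G_0=G_1=1$ and
\[
G_2=\frac1{\sqrt3}\Big(1-\frac{(\xi_1+\xi_2)^2}{3(\xi_1^2+\xi_2^2)}\Big)^{-1}.
\]
This variable is bounded, has mean one, and tends to $\sqrt3/2$ as $|\xi_1|\to\infty$. Hence $\EE[G_2\mid\xi_1]<1$ for large $|\xi_1|$, and so $\EE[G_2\mid\xi_1]>1$ with positive probability.

Now sample stream~1 first. Sample it again if $\EE[G_2\mid\xi_1]>1$, and otherwise sample stream~2. At stage two the product has mean $\EE\max\{1,\EE[G_2\mid\xi_1]\}>1$. It is therefore not a supermartingale in any filtration.

\section{Proofs of Theoretical Claims}\label{app-proofs}

We use the inequality of \citet{Ville}: a nonnegative martingale $(M_n)$ of mean one satisfies $\PP(\sup_nM_n\ge c)\le1/c$ for every $c>0$.

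\subsection{Proof of Lemma~\ref{lem-mart}}\label{app-l1}

Let $\Phi$ have rows $f_1^\T,\dots,f_n^\T$, and write $\xi=(\xi_1,\dots,\xi_n)$. Let $E_n\subset\mathbb R^n$ be the orthogonal complement of $\{\Phi b:f^\T b=0\}$, so that $\dim E_n=\nu$. Let $P$ be the orthogonal projection onto $E_n$, and put $U_n=P\xi/\|P\xi\|$. Appending a zero embeds $E_n$ in $E_{n+1}$. Hence $U_n$ is almost surely a function of $U_{n+1}$, and the $\sigma$-fields $\sigma(U_n)$ increase.

Fix $b_0$ with $f^\T b_0=1$. Let $\mathbb Q$ be the law obtained by adding $\theta f_s^\T b_0$ to every $\xi_s$, where $\theta$ is one independent standard normal variable. We show that $G_n$ is the density of $\mathbb Q$ with respect to $\PP$ on $\sigma(U_n)$. This suffices, because densities on increasing $\sigma$-fields form a martingale of mean one.

The vector $v=\lambda\Phi D^{-1}f$ lies in $E_n$, and $f^\T(b_0-\lambda D^{-1}f)=0$. Thus $P\Phi b_0=v$. Moreover, $E_n$ is the orthogonal sum of $\mathbb Rv$ and the residual space $(\operatorname{range}\Phi)^\perp$. Therefore
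\[
\|v\|^2=\lambda,\qquad \sigma\,v^\T\xi=\lambda(\hat y-y),\qquad \sigma^2\|P\xi\|^2=\lambda(\hat y-y)^2+(\nu-1)S^2,
\]
which gives $(v^\T U_n)^2=\lambda z/(1+z)$.

On $E_n$, the centered Gaussian vector $P\xi$ has covariance $I$ under $\PP$ and $\Sigma=I+vv^\T$ under $\mathbb Q$. In polar coordinates, the ratio of the two densities of its direction at $u=U_n$ is
\[
\frac{\int_0^\infty s^{\nu-1}e^{-s^2u^\T \Sigma^{-1}u/2}\,ds}{\sqrt{\det \Sigma}\,\int_0^\infty s^{\nu-1}e^{-s^2/2}\,ds}
=\frac{(u^\T \Sigma^{-1}u)^{-\nu/2}}{\sqrt{\det \Sigma}}.
\]
Here $\det \Sigma=1+\lambda$ and $u^\T \Sigma^{-1}u=1-(v^\T u)^2/(1+\lambda)=1/H_\lambda(z)$. So the ratio is $G_n$. \qed

\subsection{Proof of Lemma~\ref{lem-chord}}\label{app-l2}

Put $T_i^2=(\nu_i-1)z_i=\lambda_i(\hat y_i-y_i)^2/S_i^2$. By the Cauchy--Schwarz inequality, a failure gives $T_1^2+T_2^2>2\varphi\ge(\nu_i-1)\kappa_i$. Hence both $\kappa_i$ are finite, and \eqref{eq-kappa} says that $H_{\lambda_i}(\kappa_i)=K^{2/\nu_i}$. The weights $w_i=T_i^2/(T_1^2+T_2^2)$ sum to one and satisfy $z_i\ge w_i\kappa_i$. Monotonicity, concavity and the weighted arithmetic--geometric mean inequality give, in turn,
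\begin{equation}\label{eq-chord}
H_{\lambda_i}(z_i)\ \ge\ H_{\lambda_i}(w_i\kappa_i)\ \ge\ 1-w_i+w_iK^{2/\nu_i}\ \ge\ K^{2w_i/\nu_i}.
\end{equation}
Thus $G^{(1)}G^{(2)}\ge K^{w_1+w_2}/\sqrt{(1+\lambda_1)(1+\lambda_2)}=1/\ab$. \qed

\subsection{Proof of Theorems~\ref{thm-unstr} and~\ref{thm-lin}}\label{app-thm}

Lemma~\ref{lem-chord} applies to both \eqref{eq-phi} and \eqref{eq-phiL}. We first show that a given comparison ever fails with probability at most $\alpha^j(\x)$.

In case (i), condition on the design. The two streams are then independent, and their sample sizes are deterministic and nondecreasing. By Lemma~\ref{lem-mart}, the product $G^{(1)}G^{(2)}$ is a martingale of mean one from the first stage at which it is defined. By Ville's inequality it reaches $1/\ab$ with probability at most $\ab$.

In case (ii), the successive noises of the two streams may be regarded as initial segments of two independent standard normal sequences.\footnote{This standard fact is checked as follows. It suffices to bound failures up to a fixed stage $t$. After that stage, add independent draws until each stream has $t$ noises $\xi_{i,n}$. For constants $c_{i,n}$, the running product of the factors $\exp(c_{i,n}\xi_{i,n}-c_{i,n}^2/2)$ is a martingale, because the label $(i,n)$ is known before each draw. Its final value has mean one, which identifies the joint moment generating function as the standard normal one. Then extend both sequences independently.} The two variables $\sup_nG^{(i)}_n$ are then independent. By Ville's inequality, each is stochastically at most the reciprocal of a uniform variable on $(0,1)$. So their product reaches $1/\ab$ with probability at most
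\[
\int_0^1\min\{1,\ab/u\}\,du=\ab\,(1+\log(1/\ab)).
\]

Now let $F_\x$ be the event that some comparison with $\pi^*(\x)$ under context $\x$ ever fails. Then $\PP(F_\x)\le(|\mathcal A(\x)|-1)\alpha^j(\x)$. Outside $F_\x$, whenever $a=\hat\pi_t(\x)$ differs from $\pi^*(\x)$,
\[
\ell_t(\x)\le R_{a,\pi^*(\x)}-\hat\Delta_{a,\pi^*(\x)}\le r_t(\x).
\]
Otherwise $\ell_t(\x)=0\le r_t(\x)$. At $\tau^\one$ every $r_t(\x)$ is at most $\delta$, so $1-\mathcal P_\one\le\sum_\x p(\x)\PP(F_\x)\le\alpha$. At $\tau^\two$ their weighted average is at most $\delta$, so $1-\mathcal P_\two\le\sum_\x\PP(F_\x)\le\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop-small}}

Put $L=\log(1/\ab)$, and let $C$ denote absolute constants. We show that, for large $L$, a comparison ever fails with probability at most $C\ab/\sqrt{\log L}$. For a suitable $\alpha_0$, this probability is then at most $\ab$ when $\ab\le\alpha_0$, and trivially at most $\ab/\alpha_0$ otherwise. The last paragraph of Appendix~\ref{app-thm} gives both claims.

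As in case (ii) above, regard the streams as independent infinite sequences.

\paragraph{A tail bound.}
For one stream and $N\ge2$, put $B(N)=\log(\sqrt{N+1}\,\sup_{n\ge N}G_n)\ge0$. We claim that
\begin{equation}\label{eq-tail}
\PP(B(N)\ge b)\le C\sqrt{1+b}\;e^{-b}\quad(b\ge0),\qquad
\EE e^{\omega B(N)}\le C(1-\omega)^{-3/2}\quad(0\le\omega<1).
\end{equation}
By Appendix~\ref{app-l1},
\[
g:=\log(\sqrt{N+1}\,G_N)=-\frac N2\log\Big(1-\frac{N\rho^2}{N+1}\Big),
\]
where $\rho$ is a coordinate of a uniform unit vector in $\mathbb R^N$. The density of $\rho$ is at most $\sqrt N(1-\rho^2)^{(N-3)/2}$. Also $e^g\le(1-\rho^2)^{-N/2}$ and $g\ge N\rho^2/3$. For $s\le N/6$, integration over $\rho^2\le3s/N\le1/2$ gives $\EE[e^g;g\le s]\le C\sqrt s$. For $s>N/6$, the same bound follows from $\EE e^g=\sqrt{N+1}$. Ville's inequality, applied conditionally from time $N$, now gives
\[
\PP(B(N)\ge b)\le\EE\min\{1,e^{g-b}\}=\int_b^\infty e^{-s}\,\EE[e^g;g\le s]\,ds\le C\sqrt{1+b}\;e^{-b}.
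\]
Integrating this tail proves the second bound in \eqref{eq-tail}.

Consider a failure at sample sizes $n_1,n_2$, with weights $w_i$ as in \eqref{eq-chord}. Put
\[
\Lambda=\log K,\qquad \eta=\frac{\log L}{6L},\qquad n_*=\frac{5L}{\eta}=\frac{30L^2}{\log L}.
\]

\paragraph{Case 1: $\min_in_i\le n_*$.}
Let $N$ be the power of two with $N\le\min_in_i<2N$. Finiteness of $\kappa_i$ forces $n_i\log(n_i+1)>2L$, so $N\ge L^{3/4}$ for large $L$. Put $h=\min\{1,L/N\}$ and $M=L+\log(N+1)\le2L$.

We use the slack in the last step of \eqref{eq-chord}. The convex function $\psi(s)=\log(1-w+we^s)-ws$ has $\psi(0)=\psi'(0)=0$ and $\psi''(s)\ge w(1-w)e^{-s}$ for $s\ge0$. Hence $\psi(s)\ge w(1-w)s\min\{s,1\}/6$. For the shorter stream, the slack in $\log G^{(i)}$ is therefore
\[
\frac{n_i}{2}\,\psi(2\Lambda/n_i)\ \ge\ \frac h{12}\min\{w_1\Lambda,w_2\Lambda\}.
\]
Let $B_i$ be $B(N)$ for stream $i$, and let $b_i=w_i\Lambda-\frac12\log\frac{n_i+1}{N+1}$. Then $b_1+b_2=M$ and $b_i\le\min\{B_i,w_i\Lambda\}$. It follows that
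\[
B_1+B_2\ \ge\ M+\frac h{12}\min_ib_i\ \ge\ M+\frac h{12}\big(M-\max_iB_i\big).
\]
Equivalently, $\max_iB_i+\omega\min_iB_i\ge M$ with $\omega=12/(12+h)$. By independence and \eqref{eq-tail}, this event has probability at most
\[
C\sqrt L\,e^{-M}h^{-3/2}\le C\ab\,\big(\sqrt L/N+\sqrt N/L\big).
\]
The sum over powers of two in $[L^{3/4},n_*]$ is at most $C\ab/\sqrt{\log L}$.

\paragraph{Case 2: $\max_in_i\ge L^8$.}
By Lemma~\ref{lem-chord}, $B(\lceil L^8\rceil)$ for one stream and $B(2)$ for the other add up to at least $L+4\log L$. Markov's inequality and \eqref{eq-tail} with $\omega=1-1/L$ bound the probability by $C\ab/L$.

\paragraph{Case 3: $n_*<n_1,n_2<L^8$.}
Here we use martingales that are valid in the full filtration. For one stream, put $V=\sum_{s\le n}\xi_s^2$ and $W=V-(\sum_{s\le n}\xi_s)^2/(n+L)$, and define
\[
J_n=\frac12\sqrt{\frac L{n+L}}\sum_{q\in\{1,\,1+\eta\}}q^{n/2}e^{(V-qW)/2}.
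\]
This is the average of the likelihood ratios of the laws $\mathcal N(0,q^{-1}(I+\mathbf 1\mathbf 1^\T/L))$ to $\mathcal N(0,I)$. These laws are consistent in $n$, and at most one stream moves at each stage. So $J^{(1)}J^{(2)}$ is a martingale of mean one under every sampling rule.

For large $L$ we have $\Lambda\le2L$. Hence $H_{n_i}(\kappa_i)\le e^{4\eta/5}\le H_{n_i}(\eta)$, and so $\kappa_i\le\eta$. Fix $i$, write $n=n_i$, and define $u\in[0,\eta]$ by $1+u=H_{n/L}(w_i\kappa_i)$. Since $V/W=H_{n/L}(z_i)$, we have $V\ge(1+u)W$. Since $H_{n/L}(z)\ge H_n(z)e^{-Lz/n}$, inequality \eqref{eq-chord} gives $nu/2\ge w_i\Lambda-L\eta/2$.

Put $W_0=n\log(1+\eta)/\eta\ge n(1-\eta)$. If $W\ge W_0$, the term $q=1$ of the sum is at least $e^{uW_0/2}$. If $W<W_0$, the term $q=1+\eta$ is at least $e^{(\eta W_0-(\eta-u)W)/2}\ge e^{uW_0/2}$. In both cases the sum is at least $e^{(1-\eta)w_i\Lambda-L\eta/2}$. Using $n_i+L\le2(n_i+1)$, we obtain
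\[
J^{(1)}J^{(2)}\ \ge\ \frac{L\,e^{\Lambda-3L\eta}}{8\sqrt{(n_1+1)(n_2+1)}}=\frac{\sqrt L}{8\ab}.
\]
By Ville's inequality this has probability at most $8\ab/\sqrt L$. Adding the three cases completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop-false}}

The contexts are the unit vectors $e_1,\dots,e_d$, each with probability $1/(2d)$, and $\x_0=d^{-1}\sum_ke_k$, with probability $1/2$. Both actions are feasible everywhere. Take
\[
\mathbf f(\x)=\x,\qquad\sigma=1,\qquad\beta(1)=0,\qquad\beta_k(2)=0.1+(-1)^kd.
\]
At $\x_0$, action~2 is better by $0.1$.

For each $k<d$, take three samples at $e_k$. The first uses action~1 and the second uses action~2. The third uses action~1 if the first outcome was negative, and action~2 otherwise. Finally, sample each action once at $e_d$. The last of these stages is the first at which both design matrices are invertible, so neither rule stops earlier. All quantities below refer to this stage, and $d\to\infty$.

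The least-squares coefficients are sample means. For $k<d$, the coefficients of action~1 are independent and identically distributed, with mean
\[
\EE[\xi;\xi\ge0]+\tfrac12\EE[\xi;\xi<0]=\frac1{2\sqrt{2\pi}}>0.19.
\]
The corresponding errors for action~2 are independent and identically distributed with mean zero. By the law of large numbers, $\hat y(\x_0,1)-\hat y(\x_0,2)>0.09$ with probability tending to one. The sum of all squared noises is $O_\PP(d)$. So the estimated gaps at the contexts $e_k$ are all at least $d-O_\PP(\sqrt d)$ in absolute value.

With probability tending to one, each action has $\nu-1\ge d/3$, and thus $S^2=O_\PP(1)$. We have $\lambda\in[d,2d]$ at $\x_0$ and $\lambda\in\{1,2\}$ at each $e_k$. All budgets lie in $[\alpha/(d+1),2\alpha]$, so $\log K=O(\log d)$. By \eqref{eq-kappa}, $\kappa_i=O(\log d/d)$, and hence $\varphi=O(\log d)$ uniformly over the contexts. The denominators in \eqref{eq-kappa} are at least $1-o(1)$, so a truncation at a small $\epsilon$ has no effect.

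Therefore $R=O_\PP(\sqrt{\log d/d})$ at $\x_0$, and $R=O_\PP(\sqrt{\log d})$ uniformly at the other contexts. With probability tending to one, every estimated gap exceeds its $R$. Both rules then stop and choose action~1 at $\x_0$. The loss is $0.1>\delta$ at that context and at least $0.05>\delta$ on average. \qed

\end{document}
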